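\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Exact deflation under arbitrary divergences via Schur complements}
\author{Claude}
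\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Subtracting a best rank-one approximation lowers the rank of a matrix, both for the Frobenius norm and, on positive matrices, for the Kullback--Leibler divergence. We ask which notions of rank have this property for at least one divergence. Let the rank be defined by an irreducible real or complex algebraic cone. We show that some divergence deflates rank-two elements exactly near some nonsingular point if and only if the cone meets a linear complement of a tangent space in a dimension prescribed by its secant variety. If the complexified cone is smooth away from the origin and the elements of rank two are not Zariski dense, this condition forces Wedderburn's rank reduction formula. A Bregman divergence on a half-space then lowers the rank of every element of that half-space. Together with a theorem of Fu and Hwang, this yields the complete list of such complex cones: rectangular, skew-symmetric, symmetric, bordered symmetric, and Albert matrices, and explicit quotients of these. For norms whose square is $C^2$ with positive-definite Hessian away from the origin, exactly the unbordered models without quotients remain.
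\end{abstract}

\maketitle

\section{Introduction}

Let $\X$ be an irreducible algebraic cone that spans a vector space $\V$, and let the \emph{rank} of $A\in\V$ be the least number of elements of $\X$ that sum to $A$. We call $\X$ a \emph{model}. This article asks for which models there is a divergence $D$ such that a solution of the nearness problem
\begin{equation}\label{eq:near}
\min_{X\in\X}D(A,X)\qquad\text{or}\qquad\min_{X\in\X}D(X,A)
\end{equation}
satisfies $\rank(A-X)<\rank(A)$. This property, \emph{exact deflation}, is what allows a low-rank decomposition to be computed one term at a time.

Two examples show what an answer has to cover. The first is the Eckart--Young--Mirsky theorem \cite{Eck,Mir}, where $X$ is the leading term of the singular value decomposition. Wang \cite{Wang} placed this in the framework of isotropy representations and extended it to isotropic divergences with separable reduction. The second is the divergence $\sum_{i,j}[A_{ij}\log(A_{ij}/X_{ij})-A_{ij}+X_{ij}]$ on matrices with positive entries. It is not orthogonally invariant, and its domain does not contain the origin. Its minimizer is the independence estimate, which is the case $x=\mathbf 1$, $y=\mathbf 1$ of
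\begin{equation}\label{eq:wed}
X=\frac{Ayx^\tp A}{x^\tp Ay}.
\end{equation}
By Wedderburn's formula \cite{Wed,CFG}, subtracting \eqref{eq:wed} lowers the rank by one. Indeed, in suitable bases $A-X$ is the Schur complement produced by one step of Gaussian elimination. We show that a Schur complement is available whenever any divergence deflates exactly.

\subsection{Reduction to Schur complements}

Gaussian elimination leaves its residual in a fixed subspace, the trailing block. This subspace is complementary to a tangent space of $\X$ and contains many elements of $\X$. Let $\X_2$ be the Zariski closure of $\X+\X$. We call a subspace $\N\subseteq\V$ \emph{trailing} if it is complementary to the tangent space at some nonsingular point of $\X$ and
\begin{equation}\label{eq:trail}
\dim(\X\cap\N)\geq\dim\X_2-\dim\X.
\end{equation}

\begin{theorem}[Reduction, informally]\label{thm:i1}
For any model, some divergence deflates rank-two elements exactly near some nonsingular point if and only if the model has a trailing subspace.
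\end{theorem}

No invariance or convexity is assumed of the divergence, and its domain may be an arbitrarily small open set. The precise statement is Theorem~\ref{thm:reduce}.

\subsection{Wedderburn models}

For a quadratic map $q:\U\to\N$, consider the cone
\begin{equation}\label{eq:model}
\X=\overline{\{(a,u,q(u)/a):a\neq0,\ u\in\U\}}\subseteq\F\oplus\U\oplus\N,
\end{equation}
where the bar denotes Zariski closure. A model that takes this form in some linear coordinates will be called a \emph{Wedderburn model}. Its \emph{Schur complement} is $S(a,u,n)=n-q(u)/a$.

\begin{theorem}[Rigidity, informally]\label{thm:i2}
Let $\X$ be a smooth model with $\X_2\neq\V$. If some divergence deflates rank-two elements exactly near one nonzero point, then $\X$ is a Wedderburn model. In that case there is a Bregman divergence on a half-space under which deflation is exact for every element of the half-space, whatever its rank.
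\end{theorem}

The precise statement, Theorem~\ref{thm:rigid}, also covers singular models whose general tangential projection has a generically finite Gauss map.

\subsection{Classification}

Table~\ref{tab} lists four families of smooth Wedderburn models. In each row, $a$ is the indicated entry and $u$ consists of the other entries outside the trailing block.

\begin{table}[htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l|l}
family & $\V$ & $\X$ & $a$ & trailing block\\\hline
rectangular & $\C^{m\times n}$, $m\geq n\geq3$ & matrix rank $\leq1$ & $A_{11}$ & row and column $1$ vanish\\
skew-symmetric & $\mathsf\Lambda(\C^n)$, $n\geq6$ & matrix rank $\leq2$ & $A_{12}$ & rows $1$ and $2$ vanish\\
bordered symmetric & $\mathsf S(\C^n)\oplus\C^{n\times p}$, $n\geq3$, $p\geq0$ & matrix rank $\leq1$ & $A_{11}$ & row $1$ vanishes\\
Albert & $\mathsf H(\mathbb O^3)\otimes\C$ & adjugate zero & $A_{11}$ & row $1$ vanishes
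\end{tabular}
\smallskip
\caption{Smooth Wedderburn models. A bordered symmetric matrix is an $n\times(n+p)$ matrix $[\,G\ \,H\,]$ with $G=G^\tp$.}
\label{tab}
\end{table}

\begin{theorem}[Classification, informally]\label{thm:i3}
Let $\X$ be a smooth complex model with $\X_2\neq\V$.
\begin{enumerate}[\normalfont(i)]
\item Some divergence deflates rank-two elements exactly near some nonzero point if and only if $\X$ is a model of Table~\ref{tab}, taken modulo a subspace of the trailing block that meets the secant variety only in $0$.
\item Some Minkowski norm deflates all rank-two elements exactly if and only if, in addition, this subspace is zero and there is no border.
\end{enumerate}
\end{theorem}

These are Theorems~\ref{thm:class} and~\ref{thm:norm}. The models in (ii) are isotropy representations of Hermitian symmetric spaces, so under these hypotheses the Lie-theoretic setting of \cite{Wang} is forced. Part (i) says exactly how much further general divergences reach.

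Earlier work on deflation fixes the model. For tensors with the standard inner product, its failure is studied in \cite{SC,VNVM}, the exceptional tensors for which it succeeds in \cite{HT,RHST}, and a substitute for the Eckart--Young theorem in \cite{DOT}. Mor \cite{Mor} and Hoyos and Kileel \cite{HK} determine the tubal products and the inner products on $*$-algebras for which a truncated singular value decomposition is optimal. For matrices, every rank-reducing rank-one subtraction has the form \eqref{eq:wed}; see \cite{CFG}. We know of no earlier classification in which both the model and the divergence are arbitrary.

On the geometric side, varieties of the form \eqref{eq:model} are not new. They occur in the work of Fu and Hwang on quadratically symmetric varieties \cite{FH2}. Table~\ref{tab}, together with its quotients, comes from their classification of varieties with nonzero prolongation \cite{FH1,FH2}, on which Theorem~\ref{thm:i3} relies. Our contribution is to derive this structure from deflation. The last step in the proof of Theorem~\ref{thm:rigid} is a version of the classical integration of a vanishing Fubini cubic form; compare \cite{Lan}.

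\subsection*{Notations and conventions}
Let $\F=\R$ or $\C$ and let $\V$ be a finite-dimensional vector space over $\F$. A model is an irreducible algebraic subset $\X\subsetneq\V$ that spans $\V$ and is closed under scalar multiplication. Subspaces and dimensions are over $\F$ unless we say otherwise. Throughout,
\[
d\coloneqq\dim\X,\qquad c\coloneqq\dim\X_2-d.
\]
If $\F=\R$, then $\X_\C$ is the Zariski closure of $\X$ in $\V\otimes\C$; otherwise $\X_\C=\X$. Complexification does not change $d$ or $c$. A point $E\in\X$ is \emph{nonsingular} if it is so on $\X_\C$. Its tangent space $T_E$ is a subspace containing $E$, and every neighborhood of $E$ in $\X$ is Zariski dense in $\X_\C$. A model is \emph{smooth} if $0$ is the only singular point of $\X_\C$. A property holds at a \emph{general} point if it holds on a nonempty Zariski open set.

As in \cite{Wang}, a \emph{divergence} on an open set $\Omega\subseteq\V$ is a $C^2$ function $D:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $D(X,X+H)=\frac12g_X(H,H)+o(\lVert H\rVert^2)$ for a real inner product $g_X$. The Bregman divergence of $\varphi$ is $D_\varphi(A,X)=\varphi(A)-\varphi(X)-d\varphi_X(A-X)$.

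\section{Geometric background}

For a nonsingular point $E$, the \emph{tangential projection} $\Y_E$ is the Zariski closure of the image of $\X$ in $\V/T_E$. It is an irreducible cone that spans $\V/T_E$.

\begin{lemma}[Terracini]\label{lem:ter}
We have $\dim\Y_E\leq c$ for every nonsingular $E$, with equality for general $E$. In particular, $\Y_E$ is not a linear space if $\X_2\neq\V$.
\end{lemma}

\begin{proof}
At nonsingular $E,Z$, the differential of the addition map $\X\times\X\to\V$ has rank $d+\dim\bigl((T_Z+T_E)/T_E\bigr)$. The maximum over $Z$ is $d+\dim\Y_E$. The maximum over $(E,Z)$ is $d+c$, and it is attained at a general pair. A linear $\Y_E$ would equal $\V/T_E$, giving $d+c\geq\dim\V$.
\end{proof}

An irreducible cone $\Y$ is \emph{nondevelopable} if the Gauss map $[Y]\mapsto T_Y\Y_\C$ of $\PP\Y_\C$ is generically finite. General fibers of a Gauss map are linear, so it is then birational onto its image. The next three results are quoted from the literature and concern $\F=\C$.

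\begin{theorem}[Zak \cite{Zak}]\label{thm:zak}
\leavevmode
\begin{enumerate}[\normalfont(i)]
\item An irreducible nonlinear cone that is nonsingular away from $0$ is nondevelopable.
\item A smooth model with $\X_2\neq\V$ satisfies $\dim\PP\V\geq\frac32\dim\PP\X+2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Scorza's lemma {\cite[Section~3.3]{Rus}}]\label{thm:scorza}
Let $\X$ be a smooth model with $\X_2\neq\V$ and $\delta\coloneqq d-c\geq1$. If $\Y_E$ is nondevelopable for general $E$, then two general points of $\PP\X$ lie on a smooth quadric of dimension $\delta$ contained in $\PP\X$.
\end{theorem}

A \emph{prolongation} of a smooth model is a quadratic map $Q:\V\to\V$ with $dQ_X(\V)\subseteq T_X$ for all $X\in\X\setminus\{0\}$. These maps form the first prolongation of the Lie algebra of linear symmetries of $\X$.

\begin{theorem}[Fu--Hwang {\cite{FH1}, as corrected in \cite{FH2}}]\label{thm:fh}
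A smooth model with a nonzero prolongation is linearly isomorphic to one of the following:
\begin{enumerate}[\normalfont(i)]
\item a member of one of the four families of Table~\ref{tab}, with smaller sizes allowed;
\item the cone over a quadric, over a linear section of $\mathrm{Gr}(2,5)\subseteq\PP^9$ of codimension at most $2$, or over a linear section of the spinor tenfold in $\PP^{15}$ of codimension at most $3$;
\item the image in $\V'/\LL$ of a model $\X'\subseteq\V'$ from \textnormal{(i)}, where $\LL\cap\X'_2=\{0\}$.
\end{enumerate}
\end{theorem}

We also use two local facts. The image of a $C^1$ or holomorphic retraction of a manifold is a submanifold of the same class. A complex algebraic set that is a $C^1$ submanifold near a point is nonsingular there \cite[Section~2]{Mil}.

\section{Reduction via trailing subspaces}

\subsection{Exact deflation}

\begin{definition}\label{def:defl}
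Let $D$ be a divergence on $\Omega$ and let $E\in\X\cap\Omega$ be nonsingular. We say that $D$ \emph{deflates $\X$ at $E$} if there is a closed ball $\mathcal B\subseteq\Omega$ centered at $E$ with the following property. Whenever $A=X+Z$ with $X\in\X$ close enough to $E$ and $Z\in\X$ close enough to $0$, some minimizer $X_*$ of $D(A,\cdot)$ on $\X\cap\mathcal B$ satisfies $A-X_*\in\X$.
\end{definition}

The ball excludes minimizing sequences that escape to the boundary of $\Omega$. The Hessian of $D$ at $(X,X)$ is positive semidefinite and vanishes in the diagonal directions, so
\begin{equation}\label{eq:taylor}
D(X+H,X+H')=\tfrac12g_X(H-H',H-H')+o(\lVert H\rVert^2+\lVert H'\rVert^2).
\end{equation}
Hence exchanging the arguments of a divergence gives a divergence, and Definition~\ref{def:defl} covers both problems in \eqref{eq:near}.

\begin{proposition}\label{prop:nec}
If a divergence deflates $\X$ at some point, then $\X$ has a trailing subspace.
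\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ter}, we may choose a nonsingular $X$ close to $E$ with $\dim\Y_X=c$. Let $P$ be the $g_X$-orthogonal projection with kernel $T_X$. Fix $Z\in\X$. For small $s>0$, let $A_s=X+sZ$ and let $X_s$ be a minimizer with $A_s-X_s\in\X$.

We have $D(A_s,X_s)\leq D(A_s,X)=O(s^2)$. Compactness of $\mathcal B$ gives $X_s\to X$, and then \eqref{eq:taylor} gives $X_s-X=O(s)$. Let $v$ be a limit point of $(X_s-X)/s$, so that $v\in T_X$. For $w\in T_X$, compare $X_s$ with a curve $X+sw+O(s^2)$ in $\X$. By \eqref{eq:taylor},
\[
g_X(Z-v,Z-v)\leq g_X(Z-w,Z-w).
\]
Thus $Z-v=PZ$ and $(A_s-X_s)/s\to PZ$. Since $\X$ is a closed cone, $P\X\subseteq\X$.

If $\F=\C$, then $P$ is only real-linear. Write $P=P'+P''$ with $P'$ linear and $P''$ antilinear. Then $\lambda P'Z+\bar\lambda P''Z\in\X$ for all $\lambda\in\C$. A polynomial in $(\lambda,\mu)$ that vanishes for $\mu=\bar\lambda$ vanishes identically, so $P'Z\in\X$. Since $T_X$ is a complex subspace, $P'$ vanishes on $T_X$ and $P'-I$ takes values in $T_X$. So $P'$ is a complex-linear projection with kernel $T_X$, and we replace $P$ by $P'$.

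Now $\N=\im P$ is complementary to $T_X$, and $\X\cap\N$ contains $P\X$, whose Zariski closure is isomorphic to $\Y_X$. This is \eqref{eq:trail}.
\end{proof}

The subspace just found depends on $X$ through $g_X$. The next lemma shows that one such subspace serves at all general points simultaneously. This removes the divergence from the problem.

\begin{lemma}\label{lem:const}
Let $\N$ be trailing and let $\Y=\X\cap\N$. Let $E$ be any nonsingular point with $\V=T_E\oplus\N$, and let $P_E$ be the projection onto $\N$ along $T_E$. Then $P_E\X=\Y$. In particular, $\Y$ is linearly isomorphic to $\Y_E$, is irreducible of dimension $c$, and spans $\N$.
\end{lemma}

\begin{proof}
The Zariski closure of $P_E\X$ is isomorphic to $\Y_E$, so it is irreducible of dimension at most $c$. It contains the algebraic set $\Y=P_E\Y$, of dimension at least $c$. Hence the two are equal.
\end{proof}

If $\F=\R$, then $\N\otimes\C$ is trailing for $\X_\C$, and the lemma shows that it meets $\X_\C$ in $\Y_\C$.

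\subsection{Schur complements}

Let $\N$ and $E$ be as in Lemma~\ref{lem:const}, and write $\V=\T\oplus\N$. Near $E$, the model is the graph of an analytic map $F:U\to\N$ on a ball $U\subseteq\T$. We define the \emph{Schur complement} on $U\times\N$ by
\[
S(t,n)\coloneqq n-F(t).
\]
Then $A-S(A)$ lies on the graph, and $S(A+n)=S(A)+n$ for $n\in\N$.

\begin{lemma}\label{lem:schur}
If $X\in\X$ is close enough to $E$ and $Z\in\X$ is close enough to $0$, then $S(X+Z)\in\Y$.
\end{lemma}

\begin{proof}
After complexifying, we may assume $\F=\C$. The analytic germ $(\X,0)$ is irreducible, because the nonsingular locus of an irreducible cone meets every ball about $0$ in a connected set. Hence addition maps the irreducible germ $(\X,E)\times(\X,0)$ into a single irreducible component $\mathcal C$ of the germ $(\X_2,E)$, and $\dim\mathcal C=d+c$.

The germ $\mathcal W=S^{-1}(\Y)$ at $E$ is isomorphic to $(\X,E)\times(\Y,0)$, so it also has dimension $d+c$. Each $A\in\mathcal W$ is the sum of $A-S(A)\in\X$, which is near $E$, and $S(A)\in\X$, which is near $0$. Therefore $\mathcal W\subseteq\mathcal C$, and so $\mathcal W=\mathcal C$.
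\end{proof}

\begin{lemma}[Bregman realization]\label{lem:breg}
Let $U\subseteq\T$ be an open ball or an open real half-space, and let $F:U\to\N$ be smooth. There is a smooth $\varphi$ with positive-definite Hessian on $U\times\N$ such that, for each $A=(t,n)\in U\times\N$, the unique minimizer of $D_\varphi(A,\cdot)$ on the graph of $F$ is $(t,F(t))$.
\end{lemma}

\begin{proof}
Fix Euclidean norms and let $\chi(n)=\sqrt{1+\lVert n\rVert^2}-1$. Its Hessian is positive definite, $\lVert d\chi\rVert<1$, and $d\chi_0=0$. Let $\theta:U\to[0,\infty)$ be smooth and proper with positive-definite Hessian. For instance, take $(r^2-\lVert t-t_0\rVert^2)^{-1}$ on a ball, and $\lVert t\rVert^2+1/\alpha(t)$ on a half-space $\{\alpha>0\}$.

The sublevel sets of $\theta$ are compact. So there is a smooth convex increasing $h$, with $h'$ growing fast enough, such that $\psi=h\circ\theta$ satisfies
\[
d^2\psi_t(v,v)>\lVert d^2F_t(v,v)\rVert\qquad\text{for all }t\in U,\ v\neq0.
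\]
Put $\varphi(t,n)=\psi(t)+\chi(n-F(t))$. Its Hessian in a direction $(v,m)\neq0$ is
\[
d^2\psi(v,v)-d\chi\bigl(d^2F(v,v)\bigr)+d^2\chi(m-dFv,m-dFv)>0.
\]
At $X=(s,F(s))$ we have $d\varphi_X=(d\psi_s,0)$. Hence $D_\varphi(A,X)=D_\psi(t,s)+\chi(n-F(t))$, which is least exactly when $s=t$.
\end{proof}

We can now give the precise form of Theorem~\ref{thm:i1}.

\begin{theorem}[Reduction]\label{thm:reduce}
For a model $\X$ over $\R$ or $\C$, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item some divergence deflates $\X$ at some point;
\item $\X$ has a trailing subspace;
\item for each general $E\in\X$, some Bregman divergence deflates $\X$ at $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nec} shows that (i) implies (ii), and (iii) clearly implies (i). A trailing subspace is complementary to $T_E$ for general $E$. Apply Lemma~\ref{lem:breg} to $F$, and choose a ball $\mathcal B$ about $E$ in which $\X$ coincides with the graph of $F$. For $A$ close to $E$, the minimizer on $\X\cap\mathcal B$ is $A-S(A)$. Lemma~\ref{lem:schur} now gives (iii).
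\end{proof}

For example, if $c=d$, a trailing subspace would contain $\X$, which is impossible. This applies to rank-one tensors with at least three factors of dimension at least two, since the tangent spaces at $e_1\otimes\dots\otimes e_1$ and $e_2\otimes\dots\otimes e_2$ meet only in $0$. No divergence deflates them at any point. The remaining sections are needed for models with $c<d$, where rank-two decompositions come in continuous families.

\section{Wedderburn models}

\subsection{Deflation in all ranks}

\begin{proposition}\label{prop:wed}
Let $\X$ be a model of the form \eqref{eq:model}. Then $\N$ is trailing, and $\rank S(A)=\rank(A)-1$ for every $A=(a,u,n)$ with $a\neq0$.
\end{proposition}

\begin{proof}
The equation $an=q(u)$ holds on $\X$, so $\X\cap\{a\neq0\}$ is the graph of $q(u)/a$. Letting $a\to0$ in $(a^2,au,q(u))\in\X$ shows that $q(u)\in\Y\coloneqq\X\cap\N$. For $X=a(1,z,q(z))$ and $X'=a'(1,z',q(z'))$ with $a+a'\neq0$,
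\[
(a+a')\,S(X+X')=aa'\,q(z-z')\in\Y.
\]
The left side is a polynomial in $(X,X')$. By Zariski density, $S(X+X')\in\Y$ for all $X,X'\in\X$ with $a+a'\neq0$. Thus $\X+\Y$ is Zariski dense in $\X_2$, so $\dim\Y\geq c$ and $\N$ is trailing.

We show by induction that if $A=X_1+\dots+X_k$ with $X_i\in\X$ and $a\neq0$, then $S(A)$ is a sum of $k-1$ elements of $\Y$. For $k=1$ we have $S(A)=0$. For $k\geq2$, the first coordinates of the $X_i$ cannot all equal $a$. After reordering, $A'=A-X_k$ therefore has nonzero first coordinate. With $X'=A'-S(A')\in\X$,
\[
S(A)=S(X'+X_k)+S(A'),
\]
which completes the induction. Finally, $\rank(A)\leq\rank S(A)+1$ because $A-S(A)\in\X$.
\end{proof}

\subsection{Rigidity}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\X$ be a model over $\R$ or $\C$ with $\X_2\neq\V$. Assume that $\X$ is smooth, or that $\Y_E$ is nondevelopable for general $E$. Then the following are equivalent:
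\begin{enumerate}[\normalfont(i)]
\item some divergence deflates $\X$ at some point;
\item $\X$ is a Wedderburn model;
\item there is a Bregman divergence $D$ on an open real half-space $\Omega$ bounded by a hyperplane through $0$, such that for every $A\in\Omega$, the function $D(A,\cdot)$ has a unique minimizer $X_*$ on $\X\cap\Omega$, this minimizer is continuous in $A$, and $\rank(A-X_*)=\rank(A)-1$.
\end{enumerate}
Moreover, every trailing subspace is the subspace $\N$ of some representation \eqref{eq:model}.
\end{theorem}

\begin{proof}
Assume (ii). Apply Lemma~\ref{lem:breg} to $F(a,u)=q(u)/a$ on $\{\Re a>0\}$. The minimizer is $A-S(A)$, and Proposition~\ref{prop:wed} gives (iii). If (iii) holds, then $D$ deflates $\X$ at any nonsingular point of $\X\cap\Omega$, and such points exist because $\X$ is a spanning cone. By Proposition~\ref{prop:nec}, it remains to prove the last assertion.

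Let $\N$ be trailing and define $\Y$, $E$, $F$ as above. We complexify, so that $F$ is holomorphic on a complex ball $U$; if $\F=\R$, it is real at real points. By Lemmas~\ref{lem:ter} and~\ref{lem:const}, the cone $\Y$ is not linear, so $c\geq2$.

Under the second assumption, $\Y$ is nondevelopable by Lemma~\ref{lem:const}. If $\X$ is smooth, then $P_E$ is a holomorphic retraction of the manifold $\X\setminus T_E$ onto $\Y\setminus\{0\}$. So $\Y\setminus\{0\}$ is nonsingular, and $\Y$ is nondevelopable by Theorem~\ref{thm:zak}(i). In either case, let $\Y^\circ$ be the nonempty Zariski open set of nonzero nonsingular points at which the Gauss map of $\PP\Y$ is an immersion.

Since $\X$ is not linear, we may move $E$ and shrink $U$ so that $d^2F_t\neq0$ for all $t\in U$. Since $\X$ is a cone,
\begin{equation}\label{eq:euler}
dF_t(t)=F(t),\qquad d^2F_t(t,\cdot)=0,\qquad d^3F_t(t,\cdot,\cdot)=-d^2F_t.
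\end{equation}

\emph{Step 1: lines lift to plane curves.}
The tangent space at $(t,F(t))$ is the graph of $dF_t$. Projecting $(s,F(s))$ along it, Lemma~\ref{lem:const} gives
\begin{equation}\label{eq:B}
B(s,t)\coloneqq F(s)-F(t)-dF_t(s-t)\in\Y\qquad\text{for all }s,t\in U.
\end{equation}
In other words, the vector-valued Bregman divergence of $F$ takes values in one fixed cone. For each $t$, the same lemma shows that $B(U,t)$ is Zariski dense in $\Y$. Hence the pairs $(s,t)$ for which $B(s,t),B(t,s)\in\Y^\circ$ and $dF_s-dF_t$ has rank $c$ form a dense open set $\mathcal G\subseteq U\times U$.

For $(s,t)\in\mathcal G$, differentiating \eqref{eq:B} in $s$ gives
\[
T_{B(s,t)}\Y=\im(dF_s-dF_t)=T_{B(t,s)}\Y,
\]
where the second equality follows by symmetry. The derivative of $B(t,s)$ with respect to $s$ is $d^2F_s(s-t,\cdot)$, and it takes values in $T_{B(t,s)}\Y$. Therefore
\begin{equation}\label{eq:incl}
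\im d^2F_s(s-t,\cdot)\subseteq\im(dF_s-dF_t).
\end{equation}

Fix $(s,t)\in\mathcal G$, put $v=s-t$, and let $M(\tau)=dF_{t+\tau v}-dF_t$. For $\tau$ near $1$, this map has rank $c$, and $\im M'\subseteq\im M$ by \eqref{eq:incl}. A matrix $M_0$ formed from $c$ independent columns of $M$ then satisfies a linear equation $M_0'=M_0K$, so $\im M(\tau)$ is constant. Thus the tangent space of $\Y$ is constant along the curve $B(t+\tau v,t)$. By the choice of $\Y^\circ$, this curve stays in a line through $0$ for $\tau$ near $1$, and hence for all $\tau\in[0,1]$ by analyticity. Its expansion at $\tau=0$ is
\[
B(t+\tau v,t)=\tfrac12\tau^2q_t(v)+\tfrac16\tau^3d^3F_t(v,v,v)+\cdots,\qquad q_t(v)\coloneqq d^2F_t(v,v).
\]
By continuity, we obtain for all $t$ and $t+v$ in $U$ that
\begin{equation}\label{eq:wedge}
q_t(v)\wedge B(t+v,t)=0,\qquad q_t(v)\wedge d^3F_t(v,v,v)=0.
\end{equation}

\emph{Step 2: the third derivative is a multiple of the second.}
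By the first identity in \eqref{eq:wedge}, the Zariski closure of the image of $q_t$ is $\Y$. If the components of $q_t$ had a nonconstant common factor, then $q_t$ would be a scalar polynomial times a linear or constant map, and $\Y$ would be linear. So they have none. By the second identity, $d^3F_t(v,v,v)$ is a rational function of $v$ times $q_t(v)$. Its reduced denominator divides every component of $q_t$ and is therefore constant. Hence there is a linear form $\lambda_t$ with
\begin{equation}\label{eq:cubic}
d^3F_t(v,v,v)=3\lambda_t(v)\,d^2F_t(v,v).
\end{equation}
This is an injective linear system for $\lambda_t$. So $\lambda_t$ is holomorphic in $t$, and it is real at real points if $\F=\R$.

\emph{Step 3: integration.}
We write $F_{vw}$ for $d^2F(v,w)$, and similarly for higher derivatives. Polarizing \eqref{eq:cubic} gives
\begin{equation}\label{eq:polar}
F_{vvw}=2\lambda(v)F_{vw}+\lambda(w)F_{vv}.
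\end{equation}
Differentiate \eqref{eq:cubic} along $w$ and \eqref{eq:polar} along $v$:
\begin{align*}
F_{vvvw}&=6\lambda(v)^2F_{vw}+\bigl[3\partial_w\lambda(v)+3\lambda(v)\lambda(w)\bigr]F_{vv},\\
F_{vvvw}&=\bigl[2\partial_v\lambda(v)+4\lambda(v)^2\bigr]F_{vw}+\bigl[\partial_v\lambda(w)+5\lambda(v)\lambda(w)\bigr]F_{vv}.
\end{align*}
With $\rho(v,w)\coloneqq\partial_w\lambda(v)-\lambda(v)\lambda(w)$, subtraction yields
\[
2\rho(v,v)F_{vw}=\bigl[3\rho(v,w)-\rho(w,v)\bigr]F_{vv}.
\]
The differential of $q_t$ has generic rank $c\geq2$, so $F_{vv}$ and $F_{vw}$ are independent for general $v,w$. Hence $\rho(w,v)=3\rho(v,w)$ identically, and applying this twice gives $\rho=0$.

In particular, the one-form $\lambda$ is closed. Write $\lambda=-d\log\ell$, with $\ell=1$ at the center of $U$. Then $d^2\ell=-\ell\rho=0$, so $\ell$ is affine. Taking $w=t$ in \eqref{eq:polar} and using \eqref{eq:euler} gives $\lambda_t(t)=-1$, so $\ell$ is linear. By \eqref{eq:cubic},
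\[
d^3(\ell F)_t(v,v,v)=3\bigl[\ell(t)\lambda_t(v)+\ell(v)\bigr]F_{vv}=0.
\]
Thus $\ell F$ is a homogeneous quadratic map, and both $\ell$ and $\ell F$ are defined over $\F$.

Choose coordinates $t=(a,u)$ with $a=\ell(t)$, and write $\ell F=q(u)+a\Lambda(t)$ with $\Lambda$ linear. The change of coordinates $n\mapsto n-\Lambda(t)$ fixes $\N$ and turns $F$ into $q(u)/a$. Taking Zariski closures gives \eqref{eq:model}.
\end{proof}

\section{Classification of smooth models}

In this section $\F=\C$, the model $\X$ is smooth, and $\X_2\neq\V$. For a linear form $\xi\neq0$ on $\V$, let
\[
C_\xi\coloneqq\{X\in\X\setminus\{0\}:\xi|_{T_X}=0\}
\]
be its contact locus. We call $\xi$ a \emph{pivot} if $\dim C_\xi\geq c$.

\subsection{Arbitrary divergences}

\begin{lemma}\label{lem:pivot}
In the first three rows of Table~\ref{tab}, the pivots are the nonzero forms
\[
A\mapsto x^\tp Ay,\qquad A\mapsto x^\tp Ay,\qquad[\,G\ \,H\,]\mapsto x^\tp Gx,
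\]
respectively, and every trailing subspace is carried to the trailing block by a linear automorphism of $\X$. In the last row, every trailing subspace is contained in $\X_2$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:wed} and Lemma~\ref{lem:const}, $c$ is the dimension of the intersection of $\X$ with the trailing block. In the four rows, this is $m+n-3$, $2n-7$, $n+p-1$, and $9$.

In the first row, let $\xi(vw^\tp)=v^\tp\Xi w$ with $\Xi$ of matrix rank $r$. Then $C_\xi$ is given by $\Xi^\tp v=0$ and $\Xi w=0$. It is empty or of dimension $m+n-2r-1$, so $\xi$ is a pivot exactly when $r=1$.

In the second row, let $\xi(v\wedge w)=v^\tp\Xi w$ with $\Xi$ skew-symmetric of matrix rank $2r$. Then $C_\xi$ is given by $v,w\in\ker\Xi$. It is empty or of dimension $2n-4r-3$, so again $r=1$.

In the third row, the points with $G\neq0$ are parametrized, locally biholomorphically, by $(w,b)\mapsto[\,ww^\tp\ \,wb^\tp\,]$. The form $\xi$ becomes a nonzero quadratic form in $(w,b)$ that vanishes for $w=0$. Its critical set has dimension $n+p-1$ exactly when it is a square $(x^\tp w)^2$. If $p>0$, the remaining points $[\,0\ \,wb^\tp\,]$ form an irreducible set of dimension $c$. The tangent space at such a point contains the point itself and $[\,ww^\tp\ \,0\,]$. These vectors span $\V$, so this set is not contained in $C_\xi$.

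In all three cases, $C_\xi$ has a single component of dimension $c$ when $\xi$ is a pivot. After a change of bases, this component spans the trailing block.

Now let $\N$ be trailing and take coordinates \eqref{eq:model} by Theorem~\ref{thm:rigid}. Differentiating $an=q(u)$ at a point $(0,0,n)$ with $n\neq0$ shows that $a$ vanishes on the tangent space there. So $\Y\setminus\{0\}\subseteq C_a$. Hence $a$ is a pivot, and $\N$ is the span of the $c$-dimensional component of $C_a$.

In the last row, $\dim\N=27-17=10$, and $\Y$ is an irreducible hypersurface that spans $\N$. So $\Y+\Y$ is Zariski dense in $\N$, and $\N\subseteq\X_2$.
\end{proof}

\begin{lemma}\label{lem:quot}
Let $\X'\subseteq\V'$ be a smooth model, let $\LL$ be a subspace with $\LL\cap\X'_2=\{0\}$, and let $\X$ be the image of $\X'$ in $\V'/\LL$. Then the trailing subspaces of $\X$ are the quotients $\N'/\LL$, where $\N'$ is a trailing subspace of $\X'$ containing $\LL$. The pivots of $\X$ are the pivots of $\X'$ that vanish on $\LL$.
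\end{lemma}

\begin{proof}
Projection from a center disjoint from the secant variety is an isomorphism on $\PP\X'$ and is finite on $\PP\X'_2$. So it preserves $d$ and $c$ and maps tangent spaces isomorphically onto tangent spaces. Both assertions now follow from the definitions.
\end{proof}

\begin{theorem}[Classification for divergences]\label{thm:class}
Let $\X$ be a smooth complex model with $\X_2\neq\V$. Some divergence deflates $\X$ at some point if and only if $\X$ is linearly isomorphic to the image in $\V'/\LL$ of a model $\X'\subseteq\V'$ of Table~\ref{tab}, where $\LL$ is a subspace of the trailing block with $\LL\cap\X'_2=\{0\}$. In the Albert case, $\LL=0$.
\end{theorem}

\begin{proof}
These models have trailing subspaces by Proposition~\ref{prop:wed} and Lemma~\ref{lem:quot}, so Theorem~\ref{thm:reduce} gives sufficiency.

Conversely, Theorem~\ref{thm:rigid} provides coordinates \eqref{eq:model}. Consider the quadratic map
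\[
Q(a,u,n)\coloneqq(a^2,au,q(u)).
\]
It maps $\V$ into $\X$, and $Q(X)=aX$ for $X=(a,u,n)\in\X$. If $a\neq0$, it follows that $dQ_X(\V)\subseteq T_{aX}=T_X$. By continuity, $Q$ is a nonzero prolongation, and Theorem~\ref{thm:fh} applies.

The models in Theorem~\ref{thm:fh}(ii) violate the inequality in Theorem~\ref{thm:zak}(ii). The members of the matrix families that are too small for Table~\ref{tab} have $\X'_2=\V'$. Hence $\X$ is the image of a model $\X'$ of Table~\ref{tab} modulo some $\LL$ with $\LL\cap\X'_2=\{0\}$. By Lemma~\ref{lem:quot}, $\LL$ lies in a trailing subspace of $\X'$. Lemma~\ref{lem:pivot} completes the proof.
\end{proof}

To illustrate, take symmetric $n\times n$ matrices with $n\geq4$. Modulo multiples of $\diag(0,1,\dots,1)$, a Bregman divergence deflates exactly in all ranks on a half-space. Modulo multiples of $I$, which gives the spiked covariance model, no divergence deflates at any point, because every matrix in a trailing subspace is singular. Both statements also hold over $\R$: the first quotient is a real Wedderburn model, and a real trailing subspace of the second would complexify. For the same reason, a smooth real model with $\X_2\neq\V$ that is deflated by some divergence has its complexification in the list of Theorem~\ref{thm:class}.

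\subsection{Norms}

A \emph{Minkowski norm} is a norm on the real vector space $\V$ such that $\phi=\frac12\lVert\cdot\rVert^2$ is $C^2$ with positive-definite Hessian on $\V\setminus\{0\}$. Unless the norm is Euclidean, $\phi(A-X)$ is not a divergence, since it is not $C^2$ along the diagonal. The projection in Proposition~\ref{prop:nec} is then replaced by a nonlinear map, and a trailing subspace has to be found in another way.

\begin{theorem}[Classification for norms]\label{thm:norm}
For a smooth complex model $\X$ with $\X_2\neq\V$, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item for some Minkowski norm, every $A\in\X+\X$ has a nearest point $X\in\X$ with $A-X\in\X$;
\item $\X$ is linearly isomorphic to a model of Table~\ref{tab}, with $p=0$ in the third row.
\end{enumerate}
\end{theorem}

\begin{proof}
Each space in (ii) is the isotropy representation of a Hermitian symmetric space, in which the rank is the number of nonzero coordinates in the isotropy decomposition \cite{Loos}. For the invariant Euclidean norm, the isotropic reduction of \cite[Theorem~3.3]{Wang}, whose proof applies to every isotropy representation, shows that keeping the largest coordinate gives a nearest point. This proves (i).

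Assume (i) and write $\X^\circ=\X\setminus\{0\}$. For $W\neq0$, let $\xi_W$ be the complex-linear form with real part $d\phi_W$. For $E\in\X^\circ$ and $Z\notin T_E$, let $r_E(Z)$ be the point of least norm in $Z+T_E$. It is the unique $W\in Z+T_E$ with $\xi_W|_{T_E}=0$, and it is $C^1$ in $(E,Z)$ by the implicit function theorem.

Let $Z\in\X\setminus T_E$, and let $X_s$ be a nearest point to $E+sZ$ as in (i). Then $\lVert X_s-E\rVert\leq2s\lVert Z\rVert$. Comparing with curves in $\X$ through $E$, as in Proposition~\ref{prop:nec}, gives $(E+sZ-X_s)/s\to r_E(Z)$. Hence $r_E(Z)\in\X$.

\emph{Step 1: the tangential projections are smooth.}
The map $r_E$ is a $C^1$ retraction of $\X\setminus T_E$, so its image is a $C^1$ submanifold. It also induces a $C^1$ section $\sigma:(\V/T_E)\setminus\{0\}\to\V$ of the quotient map. The nonzero part of the image of $\X$ in $\V/T_E$ equals $\sigma^{-1}(\X)$. It is therefore a closed $C^1$ submanifold of $(\V/T_E)\setminus\{0\}$. Being also constructible, it equals $\Y_E\setminus\{0\}$. So $\Y_E$ is nonsingular away from $0$, and it is nondevelopable by Lemma~\ref{lem:ter} and Theorem~\ref{thm:zak}(i).

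\emph{Step 2: the residuals fill an open subset of $\X$.}
The set
\[
\mathcal I\coloneqq\{(E,W)\in\X^\circ\times\X^\circ:\xi_W|_{T_E}=0\}
\]
is the image of the retraction $(E,Z)\mapsto(E,r_E(Z))$. So it is a $C^1$ manifold on which the first projection is a submersion, and it has real dimension $2d+2c$ over general $E$. Take a general pair $(E,Z)$ and let $W=r_E(Z)$. The function $\xi_W|_\X$ has a critical point at $E$. We claim that its Hessian there has rank at least $\delta=d-c$.

We may assume $\delta\geq1$. By Theorem~\ref{thm:scorza}, $E$ and $Z$ lie on a quadric cone in $\X$ of the form $an=u_1^2+\dots+u_\delta^2$, in coordinates on its span with $E=(1,0,0)$. The form $\xi_W$ vanishes on the tangent space of this cone at $E$, while $\xi_W(Z)=\xi_W(W)\neq0$. So it restricts to a nonzero multiple of $n$, whose Hessian on the cone has rank $\delta$. This proves the claim.

If $(v,0)$ is tangent to $\mathcal I$ at $(E,W)$, then $v$ lies in the kernel of this Hessian, which has real dimension at most $2c$. Hence the second projection $\mathcal I\to\X^\circ$ is a submersion near $(E,W)$, with fibers of real dimension $2c$. The fiber over $W'$ is $C_{\xi_{W'}}$. Thus $\xi_{W'}$ is a pivot for all $W'\in\X$ near $W$. Since $W'\mapsto\xi_{W'}$ is an immersion, the set of pivots contains a real manifold of dimension $2d$.

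\emph{Step 3: there is a trailing subspace.}
Let $C$ be a small neighborhood of $E$ in $C_{\xi_W}$. On $\mathcal I$ we have $d\phi_{W'}(E')=0$, and $d\phi_{W'}$ vanishes on $T_{E'}$. Differentiating at $(E',W)$ and using the submersion gives
\[
d^2\phi_W(w,E')=0\qquad\text{for all }w\in T_W,\ E'\in C.
\]
Since $d^2\phi_W$ is positive definite, the real span $\N$ of $C$ meets $T_W$ only in $0$. It is a complex subspace because $C_{\xi_W}$ is invariant under nonzero complex scalars. The image of $C$ in $\V/T_W$ has dimension $c$. By Lemma~\ref{lem:ter}, it is Zariski dense in $\Y_W$, so it spans $\V/T_W$. Therefore $\V=T_W\oplus\N$, and $\N$ is trailing.

By Theorems~\ref{thm:reduce} and~\ref{thm:class}, $\X$ is the quotient of a model $\X'$ of Table~\ref{tab} by some $\LL$, and we are done in the Albert case. In the other cases, Lemma~\ref{lem:pivot} shows that the pivots of $\X'$ form an irreducible set of dimension $d$, $d$, and $d-p$, respectively. By Step 2 and Lemma~\ref{lem:quot}, those that vanish on $\LL$ already have dimension $d$. Hence $p=0$ and every pivot vanishes on $\LL$. The pivots then span the dual of $\V'$, so $\LL=0$.
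\end{proof}

\section{Conclusion}

For an irreducible model, the existence of a divergence with exact deflation is a projective property, namely the existence of a trailing subspace. For smooth models with $\X_2\neq\V$, it forces Wedderburn's formula. Over $\C$ it leaves only the four families of Table~\ref{tab} and the quotients described in Theorem~\ref{thm:class}.

The classification does not cover models with $\X_2=\V$, or singular models with developable tangential projections, such as those arising from block elimination. For these we have only the criterion of Theorem~\ref{thm:reduce}. Reducible models, and norms that are not Minkowski norms, are not treated here.

\end{document}
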